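# The Minimum Toll Booth Problem Is NP-Hard to Approximate within $m^{1-\varepsilon}$, Even on Planar Networks with Two O-D Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative toll vector is *valid* if it makes every user equilibrium system optimal. The minimum toll booth problem asks for a valid toll vector that charges the fewest of the $m$ arcs. It is shown that, for every fixed $\varepsilon>0$, this problem is NP-hard to approximate within $m^{1-\varepsilon}$. This holds on planar acyclic networks with two O-D pairs and separable, strictly increasing costs, either affine or of the standard quartic form. Earlier hardness factors were constants below two, and marginal cost pricing achieves the factor $m$. For affine costs the hardness extends to partial success: it is NP-hard to distinguish networks in which $m^{\varepsilon}$ booths remove all of the excess cost of the untolled equilibrium from networks in which fewer than $m^{1-\varepsilon}$ booths remove at most a fraction $1/m$ of it. If constant costs and general digraphs are allowed, the factor $m^{1-\varepsilon}$ already holds for one O-D pair.

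## 1 Introduction

### 1.1 Motivation

Bergendorff, Hearn and Ramana [6] showed that marginal social cost pricing is usually only one of many ways to obtain system optimal flows. Under the standard assumptions the valid tolls form a polyhedron. In their nine-node example, a linear program over this polyhedron reduced the number of tolled arcs from 14 to 5. They closed by suggesting that this number be minimized directly.

The question behind the suggestion is a basic one for road pricing. If a few booths are enough to make a network efficient, can they be found? If not, can one at least obtain a useful part of the benefit with somewhat more booths?

This paper answers both questions negatively in the worst case, assuming P ≠ NP, and determines the exponent of the best approximation ratio. The main result (Theorem 1) concerns planar acyclic networks with two O-D pairs and strictly increasing affine costs. In these networks the system optimum is unique and uses every arc, and the toll set is the polyhedron of [6]. Nevertheless, when $m^{\varepsilon}$ booths suffice, no polynomial-time algorithm limited to fewer than $m^{1-\varepsilon}$ booths can be sure of obtaining more than a fraction $1/m$ of the possible saving.

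Section 2 reviews earlier work and builds the networks. Section 3 proves the results, and Section 4 gives a small example. One combinatorial lemma is proved in the appendix.

### 1.2 Notation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network with $m$ arcs. Parallel arcs are allowed, and node degrees are not restricted. Commodity $k$ has origin $o_k$, destination $d_k$, a fixed demand, and flow vector $x(k)$. The aggregate flow is $v=\sum_k x(k)$, and $V$ is the set of feasible aggregate flows.

All cost maps $s$ below are separable. The system cost is $C(v)=s(v)^Tv$. Toll vectors $\beta$ are always nonnegative, and a **booth** of $\beta$ is an arc with $\beta_a>0$. For a function $\rho$ on the nodes and an arc $a=(i,j)$, write $\Delta_a\rho=\rho(j)-\rho(i)$.

### 1.3 User Equilibrium and System Optimum

As in [6], define

$$
\begin{aligned}
S^*&=\operatorname{argmin}\{C(v)\mid v\in V\},\\
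U^*_\beta&=\{\bar v\in V\mid (s(\bar v)+\beta)^T(v-\bar v)\ge0\ \ \forall v\in V\},\\
\mathcal T&=\{\beta\ge0\mid \emptyset\ne U^*_\beta\subseteq S^*\}.
\end{aligned}
$$

The members of $\mathcal T$ are the **valid** toll vectors. The following is Lemma 1 of [6], written in complementary slackness form.

**Lemma 1.** *Let $v=\sum_kx(k)$ for feasible commodity flows $x(k)$. Then $v\in U^*_\beta$ if and only if there are node potentials $\rho^k$ such that $s_a(v)+\beta_a\ge\Delta_a\rho^k$ for all $a$ and $k$, with equality whenever $x_a(k)>0$.*

For the strictly increasing affine and quartic costs used below, $S^*=\{v^S\}$ and $U^*_\beta=\{v^U_\beta\}$ are singletons. The **loss** under $\beta$ is then

$$L(\beta)=C(v^U_\beta)-C(v^S).$$

Thus $\beta$ is valid exactly when $L(\beta)=0$, and $L(0)$ is the most that tolls can save.

## 2 Pricing with Few Toll Booths

### 2.1 The Minimum Toll Booth Problem

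The problem MINTB is to find $\beta\in\mathcal T$ with the fewest booths. Hearn and Ramana [14] formulated it as an integer program, and Bai and Rubin [4] developed Benders cuts for it. Bai, Hearn and Lawphongpanich [3] proved it NP-hard. Harks, Schäfer and Sieg [13] proved APX-hardness when an arbitrary prescribed flow is to be induced.

Basu, Lianeas and Nikolova [5] proved hardness within the factor 1.1377 for one commodity, and solved the series-parallel case. They also noted that the approximability of the multicommodity problem was unsettled. In their reduction the optimum is the number of vertices of a graph plus its vertex cover number, so better bounds for vertex cover cannot take it past the factor two. Theirs is the strongest hardness factor reported in the recent review by Klimm and Matuschke [17], who study the different problem of finding arcs that can induce every flow.

Second-best pricing asks how much can be saved when only some arcs are tolled; see Verhoef [22], Hoefer, Olbrich and Skopalik [15], and Harks, Kleinert, Klimm and Möhring [12]. In [15] it is shown to be NP-hard for two commodities when the tollable arcs are prescribed. Here every arc is tollable, and only the number of booths is limited.

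### 2.2 Encoding Equations in a Toll Set

**Informal Sketch.** Commodity 1 drives east on parallel streets, and commodity 2 drives north on parallel avenues. At selected crossings the two share an arc. Streets that merge must cost the same, which forces tolls on different shared arcs to be equal. Avenues that merge must also cost the same, which forces sums of these tolls to be equal. A system of linear equations can therefore be written into the toll set. The system used here has a sparse solution if a given Subset Sum instance is solvable, and otherwise has no moderately sparse solution, even approximately. Nesting the grid inside its own crossings raises this gap almost to the size of the whole network.

Several ingredients have precedents. Itai [16] simulated linear equations by capacitated two-commodity flows; here the simulation takes place in the potentials, and in the plane. Sparse solutions of linear systems, and the amplification of gaps by products, were studied by Arora, Babai, Stern and Sweedyk [2] and by Amaldi and Kann [1]. The use of dispersers to obtain polynomial gaps, which underlies Lemma 2, is due to Umans [21]. The proof of that lemma follows a short list of prefixes, in the manner of Goldreich and Levin [9].

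**Precise Description.** The starting point is the following lemma, proved in the appendix.

**Lemma 2.** *Fix an integer $t\ge2$. From a Subset Sum instance one can compute, in polynomial time, a polynomially bounded integer $u\ge4$ and an acyclic digraph $D$ of size $u^{O_t(1)}$ with the following properties. Put*

$$N=u^{(t+1)(t+2)},\qquad K=u^{t^2},\qquad \kappa=u^{t+3}.$$

*The digraph has a designated source with no entering arcs and a designated sink with no leaving arcs. Each arc carries a possibly empty subset of a set of $N$ labels.*

1. *If the instance is solvable, some source–sink path carries at most $\kappa$ distinct labels.*
2. *Otherwise, every source–sink path carries at least $K$ distinct labels.*

Introduce a variable $\varphi_0$, a variable $\varphi_e$ for each arc $e$ of $D$, a variable $\psi_j$ for each label $j$, and a variable $\chi_{ej}$ whenever $e$ carries $j$. Consider the equations

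$$
\begin{aligned}
\sum_{e\text{ leaving the source}}\varphi_e&=\varphi_0,\\
\sum_{e\text{ leaving }i}\varphi_e&=\sum_{e\text{ entering }i}\varphi_e&&(i\ne\text{source, sink}),\\
\psi_j&=\varphi_e+\chi_{ej}&&(e\text{ carries }j).
\end{aligned}
\tag{1}
$$

Define streets and avenues, each divided into groups, as follows.

- There is one **street** for each occurrence of a variable in (1), and one extra street for each $\psi_j$. The streets of a variable form a group.
- There is one **avenue** for each side of each equation, and the two avenues of an equation form a group. Each label has one extra avenue, which is a group by itself.

Number the streets, and the avenues, so that each group is consecutive. Choose a positive integer $c$, depending only on $t$, such that there are at most $P=u^c$ streets and at most $P$ avenues. Then $D$ has at most $P$ arcs, and (1) has at most $P$ equations.

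**The Blocks.** A block $H_r$ is a digraph with terminals $o_1,d_1,o_2,d_2$. Each of its arcs is a *1-arc*, a *2-arc*, or both, in which case it is *shared*. A **$k$-route** is a path of $k$-arcs from $o_k$ to $d_k$.

The block $H_0$ is one shared arc, with tail $o_1=o_2$ and head $d_1=d_2$. For $r\ge1$, build $H_r$ in three steps. In these steps a **link** means $K^r$ parallel arcs.

1. Put a *cell* at each crossing of a street and an avenue.
   - Where the street of an occurrence meets the avenue of the side containing it, the cell is a copy of $H_0$.
   - Where the extra street of $\psi_j$ meets the extra avenue of $j$, the cell is a copy of $H_{r-1}$, called the *child* of $j$.
   - Every other cell is *plain*: it is a single node serving as all four terminals.
2. Add new terminals $o_1,d_1$ and one *collector* node for each group of streets. Along each street, put a link from the new $o_1$ to terminal $o_1$ of the first cell, from terminal $d_1$ of each cell to terminal $o_1$ of the next, and from terminal $d_1$ of the last cell to the collector. Join each collector to the new $d_1$ by a single *exit arc*, except that the collector of $\varphi_0$ is joined by a link. The arcs added in this step are 1-arcs only.
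3. Do the same for the avenues, with index 2 in place of 1. Here every collector has a single exit arc.

Each street contains exactly one cell that is not plain. A 1-route follows one street, and a 2-route follows one avenue. By induction, every $k$-arc lies on a $k$-route.

**Lemma 3.** *Let $R_r=(100P)^r$.*

1. *$H_r$ is planar, with its terminals on the outer face.*
2. *Its number of arcs $m_r$ satisfies $N^r\le m_r\le9P^2N^r$.*
3. *There are integer functions $X^1,X^2$ on its nodes, with values in $[-R_r,R_r]$, such that $\Delta_aX^1=\Delta_aX^2=2$ on shared arcs, and $\Delta_aX^k\ge|\Delta_aX^{3-k}|+1$ on arcs that are $k$-arcs only.*

**Proof:** Draw the streets horizontally and the avenues vertically, with $o_1,o_2,d_1,d_2$ to the west, south, east and north. Draw each cell in a small disc at its crossing, with $H_0$ pointing northeast. Since groups are consecutive, the collectors cause no crossings. This proves part 1 by induction.

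Outside its $N$ children, $H_r$ has at most $2P(P+1)+1$ links and at most $3P$ other arcs. Hence

$$Nm_{r-1}\le m_r\le Nm_{r-1}+8P^2K^r.$$

Divide by $N^r$ and use $m_0=1$ and $K/N\le1/2$ to obtain part 2.

For part 3, give the ends of $H_0$ the values $(X^1,X^2)=(-1,-1)$ and $(1,1)$. For $r\ge1$, put $R=R_{r-1}$ and $J=20PR$. Translate the values in the cell of street $i$ and avenue $j$ by $(10Rj,10Ri)$, a plain cell starting from $(0,0)$. All cell nodes then have values in $[0,J]^2$.

Assign $(-2J,0)$ to $o_1$, $(3J,0)$ to every street collector, and $(5J,0)$ to $d_1$. Treat the avenues symmetrically, and note that $5J=R_r$. A link between consecutive cells of a street has $\Delta X^1\ge8R$ and $|\Delta X^2|\le2R$. Every other new 1-arc has $\Delta X^1\ge2J$ and $|\Delta X^2|\le J$. The 2-arcs are symmetric. □

## 3 Main Results

Two lemmas describe how many booths are needed to raise the cost of crossing a block while keeping the routes of each commodity equally costly.

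**Lemma 4.** *If the Subset Sum instance is solvable, there is a 0–1 toll vector on $H_r$, with at most $4P\kappa^r$ booths, under which every 1-route and every 2-route pays exactly 1.*

**Proof:** Take the path of Lemma 2(1). Set $\varphi_0=1$, let $\varphi_e$ and $\psi_j$ indicate its arcs and labels, and set $\chi_{ej}=\psi_j-\varphi_e$. This is a 0–1 solution of (1), and every side of every equation has value 0 or 1.

For $r=0$, toll the single arc. For $r\ge1$, consider the cells that are not plain. Give such a cell its inductively defined tolls if the variable of its street equals 1, and no tolls otherwise. Leave the links untolled.

On reaching its collector, a 1-route has paid the value of its variable. A 2-route has paid the value of its side of an equation, or the value of $\psi_j$. Within each group this amount is the same, and it is 0 or 1. Charge the remainder on the exit arc. No remainder is needed for $\varphi_0=1$.

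At most $\kappa$ children are tolled. The number $n_r$ of booths therefore satisfies $n_0=1$ and $n_r\le3P+\kappa n_{r-1}$, which gives $n_r\le4P\kappa^r$. □

The converse allows an error $\theta$ on every arc. This will absorb the changes in travel time that occur when flows move away from the optimum.

**Lemma 5.** *Suppose the Subset Sum instance is not solvable. Let $B=35P^3$ and $\theta>0$. Let $\gamma$ be a real vector on the arcs of $H_r$ such that:*

1. *for each $k$, all $k$-routes have the same $\gamma$-sum;*
2. *$\gamma_a\ge-\theta$ for every arc;*
3. *fewer than $K^r$ arcs have $\gamma_a>\theta$.*

*Then the $\gamma$-sum of a 1-route is at most $B^r\theta$.*

**Proof:** The case $r=0$ follows from condition 3. Let $r\ge1$. Each link added in building $H_r$ has $K^r$ arcs, so it contains an arc with $|\gamma_a|\le\theta$. Select one such arc in each link, and use only the selected arcs when following a street or an avenue.

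Every cell inherits condition 1, because two $k$-routes of a cell extend to $k$-routes of $H_r$ by the same prefix and suffix. Define the *reading* of a non-plain cell to be the $\gamma$-sum of its 1-routes. For a copy of $H_0$, this is also the $\gamma$-sum of its 2-route.

A street or avenue has at most $P+1$ links before its collector. Comparing routes with the same exit arc gives two facts.

- The readings on two streets of the same group differ by at most $2(P+1)\theta$.
- The sums of the readings on the two avenues of an equation differ by at most $2(P+1)\theta$.

Give $\psi_j$ the reading of the child of $j$. Give each other variable the reading on any one of its streets; these values are at least $-\theta$. An equation has at most $P$ occurrences of variables. So, by the two facts, every equation of (1) holds with error at most

$$2(P+1)^2\theta\le\theta':=8P^2B^{r-1}\theta.$$

Let $\Lambda$ be the set of labels whose child has at least $K^{r-1}$ arcs with $\gamma_a>\theta$. Then $|\Lambda|<K$. For $j\notin\Lambda$, induction gives $\psi_j\le B^{r-1}\theta\le\theta'$.

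Let $I$ be the set of nodes of $D$ reachable from the source by arcs all of whose labels lie in $\Lambda$. By Lemma 2(2), the sink is not in $I$. An arc $e$ leaving $I$ carries some $j\notin\Lambda$, and hence

$$\varphi_e\le\psi_j-\chi_{ej}+\theta'\le3\theta'.$$

An arc entering $I$ has $\varphi_e\ge-\theta'$. Summing the conservation equations over $I$ yields

$$\varphi_0\le\sum_{e\text{ leaving }I}\varphi_e-\sum_{e\text{ entering }I}\varphi_e+P\theta'\le4P\theta'.$$

The 1-route along the street of $\varphi_0$ consists of its shared arc and at most $P+2$ selected arcs. Its $\gamma$-sum is at most $4P\theta'+(P+2)\theta\le B^r\theta$. □

### 3.1 Strictly Monotonic Maps: Two O-D Pairs

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. There is a polynomial-time reduction from Subset Sum to planar acyclic networks with two O-D pairs and costs $s_a(v)=q_av_a+c_a$, where $q_a>0$ and $c_a\ge0$, such that $L(0)>0$ and the following hold.*

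1. *If the instance is solvable, some valid toll vector has at most $m^{\varepsilon}$ booths.*
2. *Otherwise, every $\beta\ge0$ with fewer than $m^{1-\varepsilon}$ booths satisfies $L(\beta)\ge(1-1/m)L(0)$.*

*The system optimum uses every arc, and all numerators and denominators in the data are bounded by a polynomial in $m$.*

**Proof:** *Step 1: the network.* Fix an integer $t\ge3/\varepsilon$, and let $r=2c+2$. Form $\mathcal G$ by adding to $H_r$ one arc from $o_1$ to $d_1$. It is called the **bypass**, has index 0, and is a 1-arc only. The word "route" will still refer to paths inside $H_r$.

By Lemma 3(1), $\mathcal G$ is planar. The bypass also satisfies the inequality of Lemma 3(3). Hence $X^1+X^2$ increases strictly along every arc, and $\mathcal G$ is acyclic.

Since $10P^2\le u^r$, Lemma 3(2) gives

$$u^{(t^2+3t+2)r}\le m\le u^{(t^2+3t+3)r}.$$

The choice of $t$ then implies

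$$4P\kappa^r\le u^{(t+4)r}\le m^{\varepsilon},\qquad K^r=u^{t^2r}\ge m^{1-\varepsilon}.\tag{2}$$

Define $\lambda_a=\max(\Delta_aX^1,\Delta_aX^2)$. Then $1\le\lambda_a\le2R_r$, and

$$\lambda_a=\Delta_aX^k\ \text{ on $k$-arcs},\qquad\lambda_a\ge\Delta_aX^k+1\ \text{ on all other arcs}.\tag{3}$$

In particular, all $k$-routes have the same $\lambda$-length. For $k=1$ this length is $\lambda_0=7J\ge140$.

*Step 2: demands and costs.* Put

$$\theta=\frac1{2mB^r},\qquad M=\frac{2R_r}{\theta^2}.$$

For each $k$ and each $k$-arc of $H_r$, choose a $k$-route through that arc and send $M$ units of commodity $k$ along it. Also send $\lambda_0-1$ units of commodity 1 over the bypass. Take the totals sent as the two demands.

Call the resulting commodity flows $\bar x(k)$, and their sum $\bar v$. Thus $\bar x(k)$ is positive exactly on the $k$-arcs, and $\bar v_a\ge M$ on $H_r$. Define

$$s_a(v)=q_av_a\ \text{ with }\ q_a=\lambda_a/\bar v_a\le\theta^2\quad(a\ne0),\qquad s_0(v)=v_0+2,$$

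and put $q_0=1$. Since $t$, $c$ and $r$ are constants, the construction takes polynomial time and all numbers are polynomially bounded.

Let $v\in V$ and $\delta=v-\bar v$. Then

$$s_a(v)=\lambda_a+q_a\delta_a\quad(a\ne0),\qquad s_0(v)=\lambda_0+1+\delta_0.\tag{4}$$

Also $\nabla C(\bar v)=2\lambda$, so

$$C(v)-C(\bar v)=2\lambda^T\delta+\sum_aq_a\delta_a^2.\tag{5}$$

By flow conservation, $\sum_ax_a(k)\Delta_aX^k$ has the same value for all feasible $x(k)$. So for any feasible commodity flows summing to $v$, (3) gives

$$\lambda^T\delta=\sum_k\sum_ax_a(k)(\lambda_a-\Delta_aX^k)\ \ge\ \sum_k\ \sum_{a\text{ not a $k$-arc}}x_a(k)\ \ge\ 0.\tag{6}$$

By (5) and (6), $\bar v$ is the unique system optimum $v^S$.

*Step 3: the untolled loss.* At $\bar v$ the bypass is used and costs more than a 1-route. So $\bar v$ is not an untolled equilibrium, and $L(0)>0$.

At the untolled equilibrium $v$ one has $s(v)^T\delta\le0$. By (4), this says that $\lambda^T\delta+\sum_aq_a\delta_a^2\le-\delta_0$. Substituting in (5),

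$$L(0)\le-2\delta_0-\sum_aq_a\delta_a^2\le-2\delta_0-\delta_0^2\le1.\tag{7}$$

*Step 4: the solvable case.* Take $\beta$ from Lemma 4, with $\beta_0=0$. By (2), it has at most $m^\varepsilon$ booths.

For a node $i$ on a $k$-route, let $\pi^k(i)$ be the toll paid along that route up to $i$. This does not depend on the route, since two prefixes can be completed by the same suffix. Put $\pi^k(i)=0$ at all other nodes. Then $\pi^k$ takes values in $\{0,1\}$, and $\Delta_a\pi^k=\beta_a$ on the $k$-arcs of $H_r$. On the bypass, $\Delta_0\pi^1=1$.

Let $\rho^k=X^k+\pi^k$. By (3) and (4), $s_a(\bar v)+\beta_a=\Delta_a\rho^k$ on every $k$-arc. On every other arc,

$$\Delta_a\rho^k\le\Delta_aX^k+1\le\lambda_a\le s_a(\bar v)+\beta_a.$$

By Lemma 1, $\bar v$ is the tolled equilibrium. Hence $\beta$ is valid.

*Step 5: the unsolvable case.* Let $\beta\ge0$ have fewer than $K^r$ booths. By (2) and (7), it is enough to prove that $L(\beta)\ge1-1/m$. One may therefore assume $L(\beta)\le1$.

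Let $v=v^U_\beta$, with commodity flows $x(k)$ and potentials $\rho^k$ as in Lemma 1. By (5) and (6),

$$q_a\delta_a^2\le1\ \text{ for all }a,\qquad\sum_k\ \sum_{a\text{ not a $k$-arc}}x_a(k)\le\tfrac12.\tag{8}$$

The claim is that every $k$-arc carries commodity $k$. On $H_r$, (8) gives $|\delta_a|\le\sqrt{\bar v_a}$. Since $\bar v_a\ge4$, it follows that $v_a\ge2$. On the bypass, $v_0\ge\lambda_0-2\ge2$. If $a$ is a $k$-arc only, the other commodity contributes at most $1/2$ to $v_a$, so $x_a(k)>0$.

Now consider a shared arc. Its tail is entered by a street link and by an avenue link, so both commodities arrive there. That node is not a destination and has no other leaving arc. Both commodities therefore use the shared arc, which proves the claim.

On $H_r$, define

$$\gamma_a=s_a(v)+\beta_a-\lambda_a=\beta_a+q_a\delta_a.$$

By the claim and Lemma 1, $\gamma_a=\Delta_a(\rho^k-X^k)$ on $k$-arcs. This gives condition 1 of Lemma 5. By (8), $|q_a\delta_a|\le\sqrt{q_a}\le\theta$. Hence $\gamma_a\ge-\theta$ everywhere, and $\gamma_a>\theta$ only at booths. This gives conditions 2 and 3. Lemma 5 now yields

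$$\rho^1(d_1)-\rho^1(o_1)\le\lambda_0+B^r\theta=\lambda_0+\frac1{2m}.$$

The bypass carries commodity 1, so the left side equals $\lambda_0+1+\delta_0+\beta_0$. Therefore $\delta_0\le-(1-\frac1{2m})$. By (5) and (6),

$$L(\beta)\ge\delta_0^2\ge1-\frac1m.\qquad\square$$

The gap in the number of booths carries over to the quartic costs used in the nine-node example of [6].

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. Consider planar acyclic networks with two O-D pairs and costs $s_a(v)=T_a(1+0.15(v_a/b_a)^4)$, where $T_a$ and $b_a$ are positive rationals. It is NP-hard to distinguish those in which some valid toll vector has at most $m^\varepsilon$ booths from those in which every valid toll vector has at least $m^{1-\varepsilon}$ booths.*

**Proof:** Keep the network, the demands and $\bar v$. On $H_r$, take $b_a=\bar v_a$ and $T_a=\lambda_a/1.15$. On the bypass, put $\zeta=1-1/(4\lambda_0)$ and $\omega=0.15\zeta^4$, and take

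$$b_0=\bar v_0/\zeta,\qquad T_0=\frac{35}{23}\cdot\frac{\lambda_0}{1+5\omega}.$$

Then $\nabla C(\bar v)=\frac{35}{23}\lambda$. By (6) and strict convexity, $\bar v$ is the unique system optimum. Moreover $s_a(\bar v)=\lambda_a$ on $H_r$, and $s_0(\bar v)=\lambda_0+\eta$, where

$$\eta=\frac{35}{23}\lambda_0\left(\frac{1+\omega}{1+5\omega}-\frac{1.15}{1.75}\right).$$

The function $(1+z)/(1+5z)$ has derivative in $[-4,0)$ for $z\ge0$, and $0<0.15-\omega\le0.15/\lambda_0$. Hence $0<\eta<1$.

In the solvable case, Step 4 applies with tolls $\eta\beta$ and potentials $X^k+\eta\pi^k$.

In the unsolvable case, suppose a valid $\beta$ has fewer than $K^r$ booths. Apply Lemma 1 to the flows $\bar x(k)$. It shows that the restriction of $\beta$ to $H_r$ satisfies the conditions of Lemma 5 for every $\theta>0$. So the 1-routes have tolled cost at most $\lambda_0$. But the bypass is used and costs at least $\lambda_0+\eta$, a contradiction. □

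### 3.2 Affine Monotonic Maps: One O-D Pair

When constant costs are allowed, $S^*$ need not be a singleton, and a valid toll vector may select among the optima. One O-D pair is then enough, by a much simpler argument. It adapts Roughgarden's reduction for network design [19], adding a direct road that fixes the equilibrium cost.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. Consider general digraphs with one O-D pair and costs $q_av_a+c_a$, where $q_a,c_a\ge0$. It is NP-hard to distinguish those in which some valid toll vector has at most $m^\varepsilon$ booths from those in which every valid toll vector has at least $m^{1-\varepsilon}$ booths.*

**Proof:** Let $F$ be a digraph with $n\ge2$ arcs and distinct nodes $p_1,p_1',p_2,p_2'$. Deciding whether $F$ has node-disjoint paths from $p_1$ to $p_1'$ and from $p_2$ to $p_2'$ is NP-complete [8]. One may assume that each path exists separately.

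Give the arcs of $F$ cost zero, and put $w=n^{\lceil3/\varepsilon\rceil}$. Add nodes $o,d$ with demand $3/2$ between them, and five links of $w$ parallel arcs each:

| Link | $o\to p_1$ | $o\to p_2$ | $p_1'\to d$ | $p_2'\to d$ | $o\to d$ |
|---|---|---|---|---|---|
| Cost of each arc | $1$ | $wv_a$ | $wv_a$ | $1$ | $1+wv_a$ |

Then $m=n+5w$, so $n\le m^\varepsilon$ and $w\ge m/6\ge m^{1-\varepsilon}$.

Let $z_1,z_2,z_3$ be the total flows on the three links with nonconstant costs. Flow conservation and convexity give

$$C(v)\ge\frac94+\sum_{i=1}^3\left(z_i-\frac12\right)^2,$$

with equality exactly when each of these links is loaded evenly. Hence $S^*$ consists of the feasible flows with $1/(2w)$ on each arc of these three links. In such a flow all five links carry $1/2$.

By monotonicity, any two equilibria under the same tolls agree on arcs with strictly increasing costs. So a toll vector is valid as soon as one of its equilibria is optimal. In particular, the marginal cost tolls are valid.

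If the disjoint paths exist, charge 2 on every arc of $F$ outside them. Send $1/2$ through each path and $1/2$ directly, loading the links evenly. All used paths cost $3/2$, and all others cost at least 2. This toll vector is valid and has at most $n$ booths.

Conversely, let a valid $\beta$ have fewer than $w$ booths. Take an equilibrium $v\in S^*$ and a potential $\rho$ with $\rho(o)=0$. In each link all arcs have the same untolled cost at $v$, some arc carries flow, and some arc has no toll. By Lemma 1, the potential difference across the link equals that cost. Therefore

$$\rho(d)=\tfrac32,\qquad\rho(p_1)=\rho(p_1')=1,\qquad\rho(p_2)=\rho(p_2')=\tfrac12.$$

The potential does not decrease along arcs that carry flow. Decompose $v$ into paths and cycles. A path entering $F$ at $p_1$ must leave at $p_1'$, and has potential 1 throughout $F$. A path leaving at $p_2'$ must have entered at $p_2$, and has potential $1/2$ throughout $F$. Both kinds of path occur, and they are node-disjoint in $F$. □

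### 3.3 Computational Implications

**Corollary 2.** *Suppose P ≠ NP, and fix $\varepsilon\in(0,1)$.*

1. *MINTB has no polynomial-time $m^{1-\varepsilon}$-approximation on any of the three classes of networks in Theorem 1, Corollary 1 and Theorem 2.*
2. *On the class in Theorem 1, no polynomial-time algorithm can do the following: given $b$ such that some valid toll vector has at most $b$ booths, find $\beta\ge0$ with at most $m^{1-\varepsilon}b$ booths and $L(\beta)<(1-1/m)L(0)$.*

**Proof:** Apply the preceding results with $\varepsilon/3$, and note that $m^{1-\varepsilon}m^{\varepsilon/3}<m^{1-\varepsilon/3}$. Part 1 follows by counting the booths in the output.

For part 2, run the algorithm up to its time bound with $b=\lfloor m^{\varepsilon/3}\rfloor$, and test whether the output has the two stated properties. The test takes polynomial time, because the equilibria and the system optimum solve convex quadratic programs [18]. It succeeds exactly when the Subset Sum instance is solvable. □

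For strictly increasing affine costs there is a simple $m$-approximation. Return $\beta=0$ if it is valid, and otherwise return the marginal cost tolls $\beta_a=q_av^S_a$. The exponent in Corollary 2 is therefore best possible for this class.

## 4 A Numerical Example

The encoding can be seen on the single equation $\varphi_1+\varphi_2=\varphi_0$. Its grid has three streets, two avenues, three shared arcs, three exit arcs and 18 links. Give each link $w$ arcs, add the bypass, and assign costs as in Step 2. The network has $18w+7$ arcs, and marginal cost pricing puts a booth on all of them.

Consider toll vectors that vanish on the links and on the bypass. Write $\varphi_0,\varphi_1,\varphi_2$ for the tolls on the shared arcs, $\sigma_1,\sigma_2$ for those on the two street exits, and $\sigma_3$ for that on the avenue exit.

Commodity 1 must find each street as costly as the bypass, and commodity 2 must find the two avenues equally costly. These requirements read

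$$\varphi_0=1,\qquad\varphi_1+\sigma_1=1,\qquad\varphi_2+\sigma_2=1,\qquad\varphi_1+\varphi_2=\varphi_0.$$

Conversely, every nonnegative solution is valid by the argument of Step 4. The toll $\sigma_3$ is paid by all of commodity 2 and has no effect on the flows.

With $\sigma_3=0$ the solutions form a segment, whose interior points have five booths and whose endpoints have three. The endpoints are the sparse solutions $(\varphi_1,\varphi_2)=(1,0)$ and $(0,1)$ of the equation.

## 5 Concluding Remarks

For strictly increasing affine costs, the polyhedral description in [6] makes any linear objective easy to optimize over the toll set. The number of booths behaves very differently. With two O-D pairs, and even in the plane, its worst-case approximation ratio is essentially that of tolling every arc, unless P = NP.

These are worst-case results, and the degree of the polynomial reduction depends on $\varepsilon$. The saving in Theorem 1 is measured against $L(0)$, which in these networks is a small share of the total travel time. No constant-factor gap in total travel time is claimed.

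Three cases are not settled here: one O-D pair with strictly increasing costs, networks of bounded degree, and tolls that may be negative. The proof of Theorem 1 uses the second commodity to add tolls, large degrees to protect the links, and nonnegativity in the cut argument of Lemma 5.

## Appendix: Proof of Lemma 2

A Subset Sum instance consists of positive integers $\alpha_1,\dots,\alpha_n,\tau$, with $n\ge2$. It is solvable if $\alpha^Tz=\tau$ for some $z\in\{0,1\}^n$. Let $u$ be the least power of two such that $u\ge nt$ and $\tau+\sum_i\alpha_i<2^u$.

**Labels.** The following is Theorem 3.3 of Guruswami, Umans and Vadhan [10].

**Proposition 1.** *Let $\mathbb F$ be a finite field, let $E\in\mathbb F[Y]$ be irreducible of degree $n$, and let $h,t$ be positive integers. For $f\in\mathbb F[Y]$ of degree less than $n$, put $f_j=f^{h^j}\bmod E$ and*

$$g_y(f)=(f_0(y),\dots,f_{t-1}(y))\qquad(y\in\mathbb F).$$

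*Then every set $Z$ of at most $h^t$ such polynomials satisfies*

$$|\{(y,g_y(f))\mid y\in\mathbb F,\ f\in Z\}|\ \ge\ \big(|\mathbb F|-(n-1)(h-1)t\big)\,|Z|.$$

Take $|\mathbb F|=u^{t+2}$ and $h=u^t$, so that $h^t=K$. The field has characteristic two, and both it and $E$ can be constructed in deterministic polynomial time [20].

Identify $z\in\{0,1\}^n$ with the polynomial $\sum_iz_iY^{i-1}$. Since $h$ is a power of two, each $g_y$ is additive with respect to addition modulo 2. This linear form of the construction was noted by Cheraghchi [7].

The label set is $\mathbb F\times\mathbb F^t$, which has $N$ elements. The *labels of $z$* are the $|\mathbb F|$ pairs $(y,g_y(z))$. Since $nth\le|\mathbb F|/u$, Proposition 1 gives:

$$\text{any $K$ distinct vectors together have at least }(1-1/u)|\mathbb F|K\text{ labels.}\tag{9}$$

**The Digraph.** Put $\ell=2t^2+2$. Build one *test* for each tuple $(y_1,\dots,y_\ell)\in\mathbb F^\ell$ and each $p$ among the first $Ku$ primes. Its nodes are an end node and the triples

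$$(i,w,\sigma),\qquad0\le i\le n,\quad w=(w_1,\dots,w_\ell)\in(\mathbb F^t)^\ell,\quad\sigma\in\mathbb Z_p.$$

Its start node is $(0,0,0)$. Let $e_i$ be the $i$th unit vector. For $1\le i\le n$, two arcs leave $(i-1,w,\sigma)$:

- an unlabelled arc to $(i,w,\sigma)$, representing $z_i=0$;
- an arc to $(i,w',\sigma+\alpha_i)$, representing $z_i=1$, where $w'_j=w_j+g_{y_j}(e_i)$. It carries the labels $(y_j,w'_j)$ for $j=1,\dots,\ell$.

Each node $(n,w,\tau\bmod p)$ is joined to the end node by an unlabelled arc.

The start–end paths of the test correspond to the vectors $z$ with $\alpha^Tz\equiv\tau\pmod p$. Let $z^{(i)}$ denote $z$ with the coordinates after $i$ set to zero. By additivity, if $z_i=1$ then the $i$th arc of the path carries the labels $(y_j,g_{y_j}(z^{(i)}))$.

Let $D$ be the series composition of all the tests. The number of tests, the primes, and the size of each test are all $u^{O_t(1)}$.

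**The Solvable Case.** Follow the same solution $z$ in every test. Only labels of the $n$ vectors $z^{(i)}$ appear, and there are at most $n|\mathbb F|\le\kappa$ of these.

**The Unsolvable Case.** Suppose a source–sink path has label set $\Lambda$ with $|\Lambda|<K$. Call a vector *popular* if at least $2|\mathbb F|/u$ of its labels lie in $\Lambda$. Any $K$ popular vectors would together have at most

$$|\Lambda|+(1-2/u)|\mathbb F|K<(1-1/u)|\mathbb F|K$$

labels, contrary to (9). So the set $Z$ consisting of $0$ and the popular vectors has at most $K$ elements.

Let $Z'$ be the set of vectors outside $Z$ that differ from a member of $Z$ in one coordinate. Then $|Z'|\le nK$, and no member of $Z'$ is popular. Choose $y_1,\dots,y_\ell$ independently and uniformly. The probability that some $z\in Z'$ has all $\ell$ labels $(y_j,g_{y_j}(z))$ in $\Lambda$ is at most

$$nK(2/u)^\ell\le nKu^{-\ell/2}=n/u<1.$$

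Fix a tuple for which this does not happen.

For each $z\in Z$, the integer $\alpha^Tz-\tau$ is nonzero and has absolute value below $2^u$. It therefore has fewer than $u$ prime divisors. Hence some $p$ among the first $Ku$ primes divides none of these integers.

The path crosses the test belonging to this tuple and this prime. Let $z$ be the vector it follows there. Since $\alpha^Tz\equiv\tau\pmod p$, the choice of $p$ gives $z\notin Z$. On the other hand, $z^{(0)}=0\in Z$.

Let $i$ be the first index with $z^{(i)}\notin Z$. Then $z_i=1$ and $z^{(i)}\in Z'$. The $i$th arc carries all the labels $(y_j,g_{y_j}(z^{(i)}))$, so they all lie in $\Lambda$. This contradicts the choice of the tuple. □

Subset Sum is NP-complete [11], so the reductions built on this lemma establish NP-hardness.
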